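# A lower bound on the cost of testing association by ranks of distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independence test of Heller, Heller and Gorfine uses all pairwise distances among $N$ observations. We ask how many distances any test needs in order to be as powerful, if it sees the data only through distances. For arbitrary norms on $\Re^p$, with $N$ and $p$ large, we show that order $N\min(N,e^{cp})$ distances are needed, even if they are chosen adaptively and the second variable is real. Conversely, $e^{O(p+q)}N\log^3N$ distances suffice in dimensions $p$ and $q$, on samples without tied distances and with an arbitrarily small fixed concession in level and power. For Euclidean distances the exponential factor becomes polynomial. We also show that computing the statistic exactly, for arbitrary norms on $\Re^3$, takes order $N^2\log N$ steps of an algebraic computation tree.

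## 1 Introduction

Tests of independence based on pairwise distances apply in any dimension, but in large samples the number of pairs becomes an obstacle. It is therefore of interest to know whether their power can be obtained more cheaply.

Let $(x_i,y_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y)\in\Re^p\times\Re^q$, and let the distances $d_X$ and $d_Y$ come from norms. The null hypothesis $H_0$ is that $X$ and $Y$ are independent. Heller et al. (2013) proposed a permutation test, henceforth the HHG test, that adds up $N(N-1)$ Pearson statistics formed from ranks of distances. They allow any norms, and they compute the sum from the distances in $O(N^2\log N)$ operations.

Our aim is to find how far this cost can be reduced. The main result is a lower bound for all tests that access the data through distances. Once $p$ is a sufficiently large multiple of $\log N$, a test that asks for $o(N^2)$ distances has almost no power, for some norm, against an alternative that the HHG test detects. We complement this with a faster test for samples without tied distances. For such samples, with real $Y$ and arbitrary norms, the power of the HHG test can be retained with $N^{1+o(1)}$ distances if and only if $p=o(\log N)$. For the Euclidean norm, $p=N^{o(1)}$ is enough.

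For univariate data the HHG statistic can be computed in $O(N^2)$ operations (Kaufman et al., 2013). The same holds for the related ball covariance, whose multivariate algorithm takes $O(N^2\log N)$ (Zhu et al., 2021). Heller and Heller (2016) showed that consistency survives when distances are measured from only a few centres, and our faster test uses that idea. Univariate distance covariance takes $O(N\log N)$ operations (Huo and Székely, 2016). For kernel tests, Ramdas et al. (2015) quantify the power lost by a family of subquadratic statistics, while Domingo-Enrich et al. (2023) and Choi et al. (2026) give fast tests that preserve separation rates. Cesa-Bianchi et al. (2015) bound from below the number of kernel evaluations needed for learning. We know of no earlier superlinear lower bound for matching the power of the HHG test, and of no subquadratic test proved to match it uniformly over alternatives.

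## 2 The cost of retaining the power

Let $N\ge4$ and $n=N-2$. For $i\neq j$, classify the other $n$ observations $k$ according to whether $d_X(x_i,x_k)\le d_X(x_i,x_j)$ and whether $d_Y(y_i,y_k)\le d_Y(y_i,y_j)$. Let $S(i,j)$ be Pearson's statistic for this $2\times2$ table, or zero if a margin is empty. Put

$$t_i=\frac1{N-1}\sum_{j\ne i}S(i,j),\qquad t=\frac1N\sum_{i=1}^N t_i .$$

We call $i$ the centre. Write $t_i(\pi)$ and $t(\pi)$ for the same quantities computed from the pairs $(x_k,y_{\pi(k)})$, where $\pi$ is a uniformly random permutation. The HHG test rejects at level $\alpha$ if $\Pr_\pi\{t(\pi)\ge t\}\le\alpha$. A sample is *untied* if the $N-1$ distances from each centre are distinct, both in $X$ and in $Y$.

A *distance test* is a randomized procedure that learns about the sample only by asking for values $d_X(x_i,x_j)$ and $d_Y(y_i,y_j)$. Each question may depend on the earlier answers, and computation is unrestricted. The test has level $\beta$ if it rejects with probability at most $\beta$ for all norms and all distributions satisfying $H_0$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

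**Theorem 2.1.** *There is an absolute constant $c_0>0$, and for $\alpha,\epsilon\in(0,1)$ there is $K_0=K_0(\alpha,\epsilon)$, such that the following holds for $N,p\ge K_0$ and $q=1$. Let $\phi$ be a distance test of level $\beta$ that uses $N'$ observations and at most $Q$ distances in $X$.*

1. *Suppose that*
$$N'Q\le N^2\min(N,e^{c_0p})/K_0 .$$
*Then there are a norm on $\Re^p$ and a finitely supported distribution under which $\phi$ has power at most $\beta+\epsilon$, whereas with probability at least $1-\epsilon$ a sample of size $N$ is untied and the HHG test rejects on it at level $\alpha$.*
2. *If $N'Q\le N^3/K_0$ and $p\ge K_0\max(N,N')^2$, the same conclusion holds with the Euclidean norm. Here $\phi$ need only have level $\beta$ for that norm.*

For $N'=N$ the first bound is $Q>N\min(N,e^{c_0p})/K_0$. The distributions are constructed in Section 3, and the proof is in the Appendix.

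### 2.1 A faster test

A natural shortcut is to average $t_i$ over a few random centres. This fails if the evidence is carried by rare centres with very large $t_i$, so we first screen for those. For a table of proportions $P$, let

$$D(P)=\big|(P_{11}P_{22})^{1/2}-(P_{12}P_{21})^{1/2}\big| .$$

Given a small $\eta>0$, put $m=\lceil\eta^{-3}\log^2N\rceil$, $B=\lceil1/\eta\rceil$ and $\delta_k=5(k^{-1}\log N)^{1/2}$. All draws below are uniform and with replacement.

*Step 1.* For each $k=1,2,4,\ldots$ not exceeding $n$, draw $\lceil mN/k\rceil$ centres. For each centre $i$, draw $k$ indices $j\neq i$ and a subsample of $k$ observations other than $i$. Form the $k$ tables $(i,j)$ from that subsample. Reject if any of them has $D>2\delta_k$.

*Step 2.* Let $\pi_0$ be the identity and let $\pi_1,\ldots,\pi_B$ be random permutations. For each $b$, let $\hat t_b$ be the average of $t_i(\pi_b)$ over $m$ freshly drawn centres. Reject if $\#\{b\ge0:\hat t_b\ge\hat t_0\}\le(\alpha+\epsilon/2)(B+1)$.

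If $N$ is below a threshold $N_0$, omit Step 1 and take $\hat t_b=t(\pi_b)$.

**Theorem 2.2.** *Let $\alpha,\epsilon>0$ with $\alpha+\epsilon<1$. Put $\Lambda=e^{p+q}$ for arbitrary norms, and $\Lambda=p+q$ if both norms are Euclidean. For suitable $\eta$ and $N_0$, depending only on $\epsilon$ and $\Lambda$:*

1. *the test has level $\alpha+\epsilon$;*
2. *it rejects with probability at least $1-\epsilon$ on every untied sample on which the HHG test rejects at level $\alpha$;*
3. *it uses at most $(\Lambda/\epsilon)^CN\log^3N$ distances and $(\Lambda/\epsilon)^CN\log^4N$ further operations.*

Part 2 holds sample by sample, so it covers alternatives that change with $N$. For small $\epsilon$, Theorem 2.1 shows that the factor multiplying $N\log^3N$ must be exponential in $p$ for arbitrary norms, and at least a positive power of $p$ for the Euclidean norm.

### 2.2 Computational complexity of the exact statistic

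An algebraic computation tree is an algorithm on real inputs whose steps are arithmetic operations, square roots and comparisons. In this model the logarithm in the bound of Heller et al. (2013) cannot be removed either.

**Theorem 2.3.** *Let $p=q=3$ and let $N$ be large. An algebraic computation tree that computes $t$ from the two distance matrices, for all samples and all norms, has depth at least $cN^2\log N$.*

Theorems 2.2 and 2.3 are proved in the Supplementary Material.

## 3 An example

In the following example every centre sees a weak association between its distances in $X$ and in $Y$. The sign of the association varies at random with the centre. The HHG test squares these associations before adding them, so it accumulates evidence from all pairs.

Fix a nonzero Lipschitz function $g:[0,1]\to[-1,1]$ that vanishes outside $[1/4,3/4]$ and has integral zero. Take a population of $N_*$ individuals. Give individual $i$ a uniform $Y_i\in[0,1]$ and a fair sign $s_i$, all independent. Let $V_{ik}$ be the length of $\{y\in[0,1]:|y-Y_i|\le|Y_k-Y_i|\}$. Given $Y_i$, the $V_{ik}$, $k\neq i$, are independent and uniform, and they are ordered as the distances from $Y_i$.

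Let $0\le\rho\le1/4$. Given all of these variables, let $U_{ik}=U_{ki}$ be independent over unordered pairs, with densities

$$1+\rho\, g(u)\{s_ig(V_{ik})+s_kg(V_{ki})\},\qquad 0\le u\le1. \tag{1}$$

For small $\tau>0$, depending only on $N_*$, the numbers $1+\tau U_{ik}$ are the Euclidean distances among points $x_i\in\Re^{N_*-1}$. This is because the Gram matrix of the edges at a vertex of a regular simplex is positive definite. These points serve for part 2 of Theorem 2.1.

For part 1 we realize most of these distances in a dimension that does not depend on $N_*$. Let $M=\lfloor e^{(p-4)/400}\rfloor$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\ldots,v_M\in\Re^{p-4}$ whose pairwise inner products are at most $1/10$ in absolute value. Let $E_1,\ldots,E_M$ be planes in $\Re^4$, any two of which span $\Re^4$; distinct complex lines in $\mathbb C^2$ will do. Independently of everything else, give individual $i$ a uniform class $\ell_i\in\{1,\ldots,M\}$ and a uniform unit vector $\omega_i\in E_{\ell_i}$. Put $x_i=(v_{\ell_i},\omega_i)\in\Re^p$, and write $|\cdot|$ for Euclidean length.

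**Lemma 3.1.** *Almost surely there is $\tau>0$, depending only on the $x_i$, with the following property. For any numbers $d_{ik}=d_{ki}\in[1,1+\tau]$, some norm on $\Re^p$ satisfies*

$$\|x_i-x_k\|=d_{ik}\quad(\ell_i\ne\ell_k),\qquad \|x_i-x_k\|=|\omega_i-\omega_k|/4\quad(\ell_i=\ell_k).$$

*Proof.* Take as unit ball the convex hull of the cylinder $\{(v,\omega):|v|\le1/2,\ |\omega|\le4\}$ and the points $(x_i-x_k)/d_{ik}$ with $\ell_i\ne\ell_k$. It lies in $\{|\omega|\le4\}$, which gives the second formula.

Fix $i,k$ in different classes. Choose $z\in\Re^4$ whose orthogonal projections on $E_{\ell_i}$ and $E_{\ell_k}$ are $\omega_i$ and $-\omega_k$, and consider

$$F(v,\omega)=\langle v_{\ell_i}-v_{\ell_k},v\rangle+\kappa\langle z,\omega\rangle .$$

On the differences $x_j-x_l$ with $(\ell_j,\ell_l)=(\ell_i,\ell_k)$, the first term is a constant that is at least $1.8$. The second term there is $\kappa(\langle\omega_i,\omega_j\rangle+\langle\omega_k,\omega_l\rangle)$, which is largest only at $(j,l)=(i,k)$. On all the other differences, and on the cylinder, the first term is at most $1.3$.

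Thus for small $\kappa>0$, and then small $\tau$, the point $(x_i-x_k)/d_{ik}$ maximizes $F$ over the unit ball, and so has norm one. There are finitely many pairs, so one $\tau$ serves for all. ∎

We take $d_{ik}=1+\tau U_{ik}$. From any centre, the members of its own class come first, and the others are ranked by $U_{ik}$. In both constructions the alternative is the uniform distribution on the $N_*$ points $(x_i,Y_i)$. The circles are adapted from Lenz's construction of many unit distances. Nearly orthogonal vectors were used to build norms with large equilateral sets by Füredi et al. (1991).

## 4 Final remarks

Theorem 2.1 also shows that the HHG test uses its observations efficiently on these examples. Since $Q\le N'^2$, when $e^{c_0p}\ge N$ no distance test can detect all of them with $o(N)$ observations, whatever its cost.

The alternatives in Theorem 2.1, and the norm in its first part, depend on $N$ and on the competing test. The theorem does not cover procedures that exploit coordinates and an explicit formula for the norm. Theorem 2.3 does not cover machines with rounding or bit operations.

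Our constants are large, so Theorem 2.2 describes growth rates and is not a practical recommendation. We have not determined the best constant in the exponent for general norms, or the best power of the dimension for Euclidean norms. We also leave open whether part 2 of Theorem 2.2 has an analogue for tied samples.

## Appendix

We prove Theorem 2.1, using two standard facts.

First, a hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Suppose that the two balls of a table contain $a$ and $b$ of the $n$ points, with $0<a,b<n$, and that $A$ points lie in both. Then

$$S=\frac n{n-1}\,\frac{(A-ab/n)^2}{\nu},\qquad \nu=\frac{a(n-a)b(n-b)}{n^2(n-1)}, \tag{2}$$

where $\nu$ is the hypergeometric variance.

Second, let $\xi,\zeta\in\Re^n$ be the indicators of the two balls, centred and scaled to unit length, or zero if constant. Then $S=n\langle\xi,\zeta\rangle^2$. If $z$ has zero sum and its coordinates are permuted at random, then

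$$E\langle z,\zeta\rangle^2=|z|^2|\zeta|^2/(n-1). \tag{3}$$

**Lemma A.1.** *Suppose that the rankings from centre $i$ have no ties, and that the ranking in $X$ is uniformly random relative to that in $Y$. If $J\ne i$ is an independent uniform index, then $ES(i,J)^3\le C$.*

*Proof.* The margins $a,b$ are independent and uniform on $\{0,\ldots,n\}$, and given them $A$ is hypergeometric. By (2) and Rosenthal's inequality, $E(S^3\mid a,b)\le C(1+\nu^{-2})$ for $0<a,b<n$. Since $\nu\ge\min(a,n-a)\min(b,n-b)/(4n)$, the sum of $\nu^{-2}$ over these margins is at most $Cn^2$. ∎

From now on $N$ is large and $N\rho^2\le1$. We first take the sample to consist of $N$ given individuals of the random population. It is untied almost surely. A superscript $\circ$ marks statistics computed by ranking all the $U_{ik}$, ignoring classes. In the Euclidean construction $t=t^\circ$, and we set $M=\infty$.

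Consider one centre $i$, and label the other points $1,\ldots,N-1$ by increasing distance in $Y$. For $w\in[-2,2]^{N-1}$, let $E_w$ denote expectation when their variables $U_k$ are independent with densities $1+\rho w_kg(u)$, and the classes and vectors $\omega$ are as in Section 3. Put $\Phi(w)=E_wt_i^\circ$ and $\mu=\Phi(0)$. The function $\Phi$ is affine in each coordinate.

**Lemma A.2.** *Uniformly in $w$,*

$$E_w(t_i^\circ)^2\le C,\qquad|\nabla\Phi(w)|\le C\rho,\qquad E_w|t_i-t_i^\circ|\le CM^{-1/16}.$$

*Proof.* The likelihood ratio $L=\prod_k\{1+\rho w_kg(U_k)\}$ satisfies $E_0L^3\le\exp(CN\rho^2)\le C$. Hölder's inequality and Lemma A.1 give the first bound.

Next, $\partial_k\Phi$ is the inner product, under $E_w$, of $t_i^\circ$ with the score $\rho g(U_k)/\{1+\rho w_kg(U_k)\}$. These scores are orthogonal and have norm at most $2\rho$. Bessel's inequality gives the second bound.

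For the third, work under $E_0$ with a uniform index $J$. It belongs to the class of $i$ with probability $1/M$. Otherwise, its true ball in $X$ is obtained from its $\circ$-ball by adding the members of that class. The size $a$ of the $\circ$-ball is uniform. Given $a$, the size $a'$ of the true ball has $a'-a$ binomial with parameters $n-a$ and $1/M$. Nonconstant nested indicators have correlation $[a(n-a')/\{a'(n-a)\}]^{1/2}$. Hence, with $0/0=0$,

$$|\xi-\xi^\circ|^2\le2\,\frac{a'-a}{a'}+2\,\frac{a'-a}{n-a},$$

and this also holds when an indicator is constant. The second ratio has mean at most $1/M$. Given $a$, the first has mean at most

$$\min\Big\{1,\frac{n}{M\max(a,1)}\Big\}\le\Big\{\frac{n}{M\max(a,1)}\Big\}^{1/2}.$$

Therefore $E_0|\xi-\xi^\circ|^2\le CM^{-1/2}$.

The $n$ remaining points are exchangeable on the $X$ side, so (3) and the Cauchy–Schwarz inequality give $E_0|S-S^\circ|\le CM^{-1/4}$. Lemma A.1 applies to both rankings, whence

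$$E_0|S-S^\circ|^2\le(E_0|S-S^\circ|\;E_0|S-S^\circ|^3)^{1/2}\le CM^{-1/8}.$$

One more application of the Cauchy–Schwarz inequality, with $L$, completes the proof. ∎

**Lemma A.3.** *Under (1), $E(t_i^\circ\mid s_i)\ge\mu+cN\rho^2-C(\rho+1/N)$.*

*Proof.* Given $s_i$ and $Y_i$, the pairs $(U_{ik},V_{ik})$ are independent with density $1+\rho s_ig(u)g(v)$. Let $G(u)=\int_0^ug$. Given also $(U_{ij},V_{ij})=(u,v)$, the table is multinomial with marginal probabilities $u,v$ and first cell probability $uv+\rho s_iG(u)G(v)$. Outside $[1/4,3/4]^2$, both this law and the density of $(u,v)$ are the same as for $\rho=0$.

Inside the square, the log odds ratio $\theta$ satisfies $c\rho|G(u)G(v)|\le|\theta|\le C\rho$. Given the margins, $A$ has the hypergeometric law tilted by $e^{\theta A}$, and so is still a sum of independent Bernoulli variables. The derivative of its variance in $\theta$ is its third cumulant, whose absolute value is at most the variance. The variance is therefore at least $\nu e^{-|\theta|}$. Integrating, the mean differs from $ab/n$ by at least $\nu(1-e^{-|\theta|})$. By (2), for nonempty margins,

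$$E(S^\circ\mid u,v,a,b)\ge e^{-|\theta|}+\nu(1-e^{-|\theta|})^2 .$$

With probability at least $1-C/n$ both margins lie in $[n/8,7n/8]$, and then $\nu\ge cn$. Thus

$$E(S^\circ\mid u,v)\ge1-C(\rho+1/n)+cn\rho^2G(u)^2G(v)^2 .$$

For $\rho=0$ this conditional mean is at most $n/(n-1)$. Since the density of $(u,v)$ is at least $1-\rho$, integration gives the result. ∎

**Lemma A.4.** *Let $\sigma=N^{-1/2}+M^{-1/16}$ and $N\rho^2=K\sigma\le1$. The HHG test fails to reject with probability at most $C/(\alpha K)$.*

*Proof.* Let $\mathcal F$ be generated by the $Y_i$, the signs and $\pi$. Given $\mathcal F$, expand each $t_i^\circ$ in the orthogonal Hoeffding decomposition with respect to the independent $U_{ik}$. A nonempty set of pairs can index a nonzero component for at most two centres. By Lemma A.2,

$$\operatorname{var}(t^\circ\mid\mathcal F)\le2N^{-2}\sum_i\operatorname{var}(t_i^\circ\mid\mathcal F)\le C/N, \tag{4}$$

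and the same holds for $t^\circ(\pi)$.

We turn to the conditional means. If $w$ has independent coordinates in $[-2,2]$, then multilinearity and the Efron–Stein inequality give

$$E\Phi(w)=\Phi(Ew),\qquad\operatorname{var}\Phi(w)\le4\sup|\nabla\Phi|^2\le C\rho^2. \tag{5}$$

Both $E(t_i^\circ\mid\mathcal F)$ and $E\{t_i^\circ(\pi)\mid\mathcal F\}$ have the form $\Phi(w)$, where $w$ lists the numbers $s_ig(V_{ik})+s_kg(V_{ki})$ in some order. Given $(Y_i,s_i)$, these numbers are independent and identically distributed with mean zero.

For the permuted sample the order is uniform and independent of the numbers. By (5), $E\{t_i^\circ(\pi)\mid\mathcal F\}$ is within $C\rho$ of $\mu$ in $L^2$.

For the observed sample the order is that of the $V_{ik}$, whose order statistics we denote by $V_{(k)}$. Apply (5) given $s_i$ and all the $Y_k$. It shows that $E(t_i^\circ\mid\mathcal F)$ is within $C\rho$ in $L^2$ of

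$$\Phi\{s_ig(V_{(1)}),\ldots,s_ig(V_{(N-1)})\}.$$

This is a $C\rho$-Lipschitz function of the order statistics, and $\sum_k\operatorname{var}V_{(k)}\le1$. It is therefore within $C\rho$ in $L^2$ of its mean given $s_i$, which is $E(t_i^\circ\mid s_i)$.

Now average over $i$, and use (4), Lemmas A.2 and A.3, and $\rho\le N^{-1/2}$. We obtain

$$E|t(\pi)-\mu|\le C\sigma,\qquad E(\mu+cK\sigma-t)_+\le C\sigma .$$

Markov's inequality at the point $\mu+cK\sigma/2$ gives $\Pr\{t(\pi)\ge t\}\le C/K$. The left side is the expected $p$-value, so a further application of Markov's inequality proves the lemma. ∎

**Lemma A.5.** *Consider $N'$ individuals. A procedure is given $\tau$ and all the $Y_i$, $\ell_i$ and $\omega_i$, and it adaptively observes at most $Q$ of the $U_{ik}$. Let $P_\rho$ be the law of everything it sees. Then the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_0\,\|\,P_\rho)\le C\rho^4N'Q$.*

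*Proof.* Condition on the given information and on the random seed, which are independent of the signs. We may assume that no pair is requested twice. Put $\gamma_{ik}=\rho g(U_{ik})g(V_{ik})$ for observed pairs, and $\gamma_{ik}=0$ otherwise. Let

$$Z_i=\sum_k\gamma_{ik},\qquad\Gamma_i=\sum_k\gamma_{ik}^2,\qquad z_{ik}=s_i\gamma_{ik}+s_k\gamma_{ki}.$$

The likelihood ratio is $L=E_s\prod_{i<k}(1+z_{ik})$, where $E_s$ averages over the signs only. Let $\tilde E$ refer to independent signs with means $\tanh Z_i$. Since $\sum_{i<k}z_{ik}=\sum_is_iZ_i$, tilting and Jensen's inequality give

$$\log L\ge\sum_i\log\cosh Z_i+\sum_{i<k}\tilde E\{\log(1+z_{ik})-z_{ik}\}.$$

We use $\log\cosh z\ge z^2/2-z^4/12$, and $\log(1+z)-z\ge-z^2/2+z^3/3-z^4$ for $|z|\le1/2$. For an observed pair, $z_{ik}^4\le16\rho^4$ and

$$\tilde Ez_{ik}^2\le\gamma_{ik}^2+\gamma_{ki}^2+\rho^2(Z_i^2+Z_k^2),$$

$$|\tilde Ez_{ik}^3|\le4\rho^3(|Z_i|+|Z_k|)\le4\rho^4+2\rho^2(Z_i^2+Z_k^2).$$

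Each index belongs to fewer than $N'$ pairs, so

$$\log L\ge\sum_i\Big\{\frac{Z_i^2-\Gamma_i}2-\frac{Z_i^4}{12}-C\rho^2N'Z_i^2\Big\}-C\rho^4Q. \tag{6}$$

Under $P_0$ each new answer is uniform and independent of the past. Thus $Z_i$ is the final value of a martingale with quadratic variation $\Gamma_i\le\rho^2N'$. Hence $EZ_i^2=E\Gamma_i$, and Burkholder's inequality gives $EZ_i^4\le CE\Gamma_i^2\le C\rho^2N'E\Gamma_i$. Since $\sum_i\Gamma_i\le2\rho^2Q$, taking expectations in (6) proves the lemma. ∎

*Proof of Theorem 2.1.* Let $\delta=\epsilon^2/12$. Choose $K$ so that the bound in Lemma A.4 is at most $\delta$, and set $\rho^2=K\sigma/N$. For large $K_0$ we have $K\sigma\le1$. Take $N_*=\lceil4\max(N,N')^2/\delta\rceil$, which in part 2 is at most $p$. Any $2\max(N,N')$ draws from the population are then distinct except with probability $\delta$.

First generate a population with $\rho=0$, and sample from the product of its two marginal distributions. This satisfies $H_0$. When all the draws are distinct, the distances have the same law as those of $N'$ individuals with $\rho=0$. So $\phi$ rejects under $P_0$ with probability at most $\beta+\delta$.

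Take $c_0=1/4000$. In part 1 we have $\sigma^2\le4/\min(N,e^{c_0p})$, and in part 2 we have $\sigma^2=1/N$. In both cases Lemma A.5 gives $\mathrm{KL}(P_0\,\|\,P_\rho)\le CK^2/K_0$. By Pinsker's inequality, for large $K_0$ the rejection probability under $P_\rho$ is at most $\beta+2\delta$.

Now sample from the uniform distribution on a population generated with parameter $\rho$. Averaged over populations, the power of $\phi$ is at most $\beta+3\delta$. The probability that a sample of size $N$ is tied, or that the HHG test fails to reject, is on average at most $2\delta$. This last probability therefore exceeds $\epsilon$ on a set of populations of probability at most $\epsilon/6$. For some population outside that set, the power of $\phi$ is at most $(\beta+3\delta)/(1-\epsilon/6)\le\beta+\epsilon$. ∎

## Supplementary Material

### S.1 Proof of Theorem 2.2

The main point is that the permutation distribution of $t$ cannot concentrate on a very short interval, so a rough estimate of $t$ is enough.

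Let $\xi_{ij}\in\Re^N$ be the standardized indicator of the ball $(i,j)$ in $X$, extended by zeros at $i$ and $j$. Define $\zeta_{ij}$ likewise for $Y$. Put

$$\lambda_X=\max_{|f|=1}\frac1{N(N-1)}\sum_{i\ne j}\langle\xi_{ij},f\rangle^2,$$

define $\lambda_Y$ similarly, and let $\lambda=\lambda_X\lambda_Y\le1$.

We use the following theorem of Forster (2002). If an $R\times N$ matrix with entries $\pm1$ is the sign pattern of a real matrix of rank at most $d$, then its spectral norm is at least $(RN)^{1/2}/d$.

**Lemma S.1.** *Let the sample be untied. For the Euclidean norm, $\lambda_X\ge1/\{32(p+2)^3\}$ if $N\ge32(p+2)^2$. For any norm, $\lambda_X\ge c\,49^{-p}$ if $N\ge8\cdot7^p$.*

*Proof.* For each centre, the margin $a$ takes each value in $\{0,\ldots,n\}$ once.

In the Euclidean case put $d=p+2$ and $\gamma=1/(8d)$. At least a fraction $\gamma$ of the pairs have $|a-n/2|\le\gamma n$. For each such pair form the row of signs of $r_{ij}^2-|x_k-x_i|^2$, $k=1,\ldots,N$, where $r_{ij}$ is slightly larger than $|x_j-x_i|$. The underlying real matrix has rank at most $d$. Let $e_{ij}$ be this row of signs divided by $N^{1/2}$. By Forster's theorem, for some unit vector $f$ the root mean square of $\langle e_{ij},f\rangle$ over these pairs is at least $1/d$. Also

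$$|e_{ij}-\xi_{ij}|^2=2-4\Big\{\frac{a(n-a)}{nN}\Big\}^{1/2}\le\frac4N+8\gamma^2\le\frac1{4d^2}.$$

So the root mean square of $\langle\xi_{ij},f\rangle$ is at least $1/(2d)$, and $\lambda_X\ge\gamma/(4d^2)$.

For a general norm, let $r>0$ be the least radius of a closed ball, centred at a sample point, that contains at least $7^{-p}N/4$ sample points. Let $\mathcal A$ index the points of such a ball. By a volume argument, the sample points in the concentric ball of radius $3r$ are covered by at most $7^p$ open balls of radius $r$ centred at sample points. There are therefore fewer than $N/4$ of them.

If $i\in\mathcal A$ and $n/2\le a\le3n/4$, the ball $(i,j)$ must have radius greater than $2r$. It contains $\mathcal A$, and $j\notin\mathcal A$. Hence $\xi_{ij}\ge(3n)^{-1/2}$ on $\mathcal A\setminus\{i\}$. Taking $f$ proportional to the indicator of $\mathcal A$ gives $\langle\xi_{ij},f\rangle^2\ge|\mathcal A|/(12N)$ for at least a fraction $|\mathcal A|/(5N)$ of the pairs. ∎

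**Lemma S.2.** *For an untied sample and an interval $I$ of length $\eta<1/2$,*

$$\Pr\nolimits_\pi\{t(\pi)\in I\}\le C(\eta/\lambda)^{1/2}+\eta^{-C}N^{-1/2}.$$

*Proof.* Put $d=\lceil\eta^{-3}\rceil$, and call a quantity negligible if it is at most $d^CN^{-1/2}$ in absolute value. We may assume that $\eta\le\lambda$ and $N\ge d^4$. Since $Et(\pi)\le2$ by (3), we may also assume that $I$ lies below $2/\eta$.

Let $k_1,\ldots,k_N$ be an independent random ordering of the indices, and put $k_r'=\pi(k_r)$. The two orderings are independent and uniform. For $l\le d$, let $\xi_l$ belong to the pair $(k_{2l-1},k_{2l})$ and $\zeta_l$ to the pair $(k'_{2l-1},k'_{2l})$. Define $W\in\Re^d$ by

$$W_l=n^{1/2}\sum_r\xi_l(k_r)\zeta_l(k_r').$$

Then $W_l^2$ is the Pearson statistic of a random table of the permuted sample. Up to a negligible total variation distance, these pairs are independent uniform pairs. Lemma A.1 and Chebyshev's inequality show that $|W|^2/d$ is within $\eta$ of $t(\pi)$, except with probability $C\eta$ plus a negligible term.

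Let $f,f'$ attain $\lambda_X,\lambda_Y$. Consider the event that all $2d$ margins lie in $[n/d^2,\,n-n/d^2]$ and

$$\sum_{l\le d}\langle\xi_l,f\rangle^2\langle\zeta_l,f'\rangle^2\ge d\lambda/2 .$$

The summands lie in $[0,1]$ and have mean $\lambda$, so this event fails with probability at most $C/(d\lambda)$ plus a negligible term. Condition on the first $2d$ entries of both orderings, and suppose that it holds. All coordinates of $\xi_l$ and $\zeta_l$ are then at most $dn^{-1/2}$ in absolute value. The matrix $H_{ll'}=\langle\xi_l,\xi_{l'}\rangle\langle\zeta_l,\zeta_{l'}\rangle$ is the Gram matrix of the vectors $\xi_l\otimes\zeta_l$, so it has an eigenvalue of at least $d\lambda/2$.

For each $d<r\le N/2$, interchange $k'_{2r-1}$ and $k'_{2r}$ according to an independent fair coin. This preserves the law of $W$. Given the orderings before the interchanges, $W=w+\sum_r\varepsilon_rz_r$, where $w$ is fixed, the $\varepsilon_r$ are independent fair signs, and

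$$z_r(l)=\tfrac12n^{1/2}\{\xi_l(k_{2r-1})-\xi_l(k_{2r})\}\{\zeta_l(k'_{2r-1})-\zeta_l(k'_{2r})\}.$$

We have $|z_r(l)|\le2d^2n^{-1/2}$. The indices in any one or two of the $z_r$ are within total variation distance $Cd/N$ of independent uniform indices. For independent uniform indices, $Ez_rz_r^{\mathsf T}=nH/N^2$. Each entry of $\Sigma=\sum_rz_rz_r^{\mathsf T}$ therefore differs from that of $H/2$ by at most $d^C/N$ in mean square. Since $\lambda\ge\eta$, the largest eigenvalue of $\Sigma$ is at least $d\lambda/8$ except with negligible probability.

Choose a smooth $\psi:\Re\to[0,1]$ that equals one within distance $\eta$ of $I$, vanishes beyond distance $2\eta$, and has its first three derivatives bounded by $C\eta^{-3}$. The map $W\mapsto\psi(|W|^2/d)$ vanishes for $|W|^2>3d/\eta$, so its third derivatives are bounded by $d^C$. Following Lindeberg, replace the $\varepsilon_r$ one at a time by standard normal variables. By Taylor's formula the expectation changes by at most $d^C\sum_r|z_r|^3$, which is negligible.

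After the replacement, condition on the components of $W$ orthogonal to the leading eigenvector of $\Sigma$. Then $|W|^2/d=b_0+b_1(Z+b_2)^2$, with $Z$ standard normal and $b_1\ge\lambda/8$. This falls in a given interval of length $5\eta$ with probability at most $C(\eta/\lambda)^{1/2}$. Collecting the errors proves the lemma. ∎

**Lemma S.3.** *For an untied sample, any centre $i$ and any $h>0$,*

$$t_i/n\le24h^2+\#\{j:D(i,j)>h\}/(N-1),$$

*where $D(i,j)$ is the value of $D$ for the full table $(i,j)$.*

*Proof.* Consider a table with marginal proportions $u,v\in(0,1)$, and put $\bar u=u(1-u)$ and $\bar v=v(1-v)$. One of the two diagonals has both its cells at most their values under independence. So the smaller of $P_{11}P_{22}$ and $P_{12}P_{21}$ is at most $\bar u\bar v$, and $|\det P|\le D\{2(\bar u\bar v)^{1/2}+D\}$.

Since $S/n=(\det P)^2/(\bar u\bar v)\le1$, a table with $D\le h$ satisfies

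$$S/n\le8h^2+\min(1,h^4/\bar u^2)+\min(1,h^4/\bar v^2).$$

Each margin occurs once as $j$ varies. Each of the last two terms therefore has sum at most $2\int_0^\infty\min\{1,(2h^2n/a)^2\}\,da=8h^2n$. For tables with $D>h$, use $S/n\le1$. ∎

*Proof of Theorem 2.2.* Take $\eta=(\epsilon/\Lambda)^{C_1}$ and $N_0=\eta^{-C_2}$, with large absolute constants $C_1,C_2$. Suppose first that $N\ge N_0$.

*Cost.* For one centre, $k$ tables on $k$ points take $O(k\log 2k)$ operations, with or without ties. One sorts by distance in $X$ and maintains counts by rank in $Y$ in a binary tree. Step 1 thus uses $O(mN\log N)$ distances, and Step 2 uses $O(BmN)$. The number of operations is larger by a factor $O(\log N)$. This proves part 3.

*Level.* Regarded as a function of the unit vector of square roots of the cells, $D$ is 1-Lipschitz. Chernoff's bound gives $\Pr(|\hat u^{1/2}-u^{1/2}|\ge x)\le2e^{-kx^2}$ for a binomial proportion from $k$ trials. Hence the empirical $D$ from $k$ multinomial trials is within $(12k^{-1}\log N)^{1/2}$ of its population value, except with probability $8N^{-3}$. Including observation $j$ in its own table changes $D$ by at most $(2/n)^{1/2}$.

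Step 1 forms at most $N^2$ tables. So, for every sample, except with probability $8/N$,

$$\text{every value of }D\text{ computed at scale }k\text{ is within }\delta_k\text{ of }D(i,j). \tag{7}$$

Under $H_0$, given observations $i$ and $j$, the full table is multinomial with population value $D=0$. Thus all $D(i,j)\le\delta_n$ except with probability $8/N$. Step 1 therefore rejects with probability at most $16/N\le\epsilon/2$. Step 2 has level $\alpha+\epsilon/2$, because $\hat t_0,\ldots,\hat t_B$ are exchangeable under $H_0$. This proves part 1.

*Power.* Fix an untied sample on which the HHG test rejects. By Lemma S.1, $\lambda\ge\Lambda^{-C}$. Put $L_k=217n\delta_k^2$. Then $L_1>n$, and the smallest of the $L_k$, denoted by $L_*$, is at most $C\log N$.

If $t_i>L_k$, Lemma S.3 with $h=3\delta_k$ shows that at least a fraction $\delta_k^2$ of the indices $j$ have $D(i,j)>3\delta_k$. If such a centre is drawn at scale $k$, one of these indices is drawn with it except with probability $N^{-25}$. On the event (7), Step 1 then rejects.

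Suppose that the centres with $t_i>L_*$ contribute more than $\eta$ to the average $t$. Each of them has $L_k<t_i\le2L_k$ for one of the $O(\log N)$ scales. For some $k$, therefore, at least a fraction $c\eta k/(N\log^2N)$ of the centres have $t_i>L_k$. Step 1 misses all of them with probability at most $\exp(-c\eta m/\log^2N)\le C\eta$. The test then rejects with probability at least $1-\epsilon$. This division of effort among scales is known as Levin's work investment strategy; see Goldreich (2017).

Otherwise, the average of $\min(t_i,L_*)$ is at least $t-\eta$. By Chebyshev's inequality, $\hat t_0\ge t-2\eta$ except with probability $L_*^2/(m\eta^2)\le C\eta$. For $b\ge1$, Lemmas A.1 and S.2 give

$$\Pr(\hat t_b\ge t-2\eta)\le\Pr\nolimits_\pi\{t(\pi)\ge t-3\eta\}+\frac{C}{m\eta^2}\le\alpha+C(\eta/\lambda)^{1/2}+\eta^{-C}N^{-1/2}\le\alpha+\frac\epsilon4 .$$

These $B$ events are independent. By Chebyshev's inequality, Step 2 fails to reject with probability at most $C\eta/\epsilon^2\le\epsilon$. This proves part 2.

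Finally, if $N<N_0$, the test is a Monte Carlo permutation test with the exact statistic. Exchangeability gives part 1, and the last application of Chebyshev's inequality gives part 2. It uses at most $N_0N$ distances and $O(BN_0N\log N)$ operations. ∎

### S.2 Proof of Theorem 2.3

We use the theorem of Ben-Or (1983). An algebraic computation tree that decides membership in a subset of $\Re^d$ with $R$ connected components has depth at least $c\log R-Cd$. The paraboloid below is in the spirit of Valtr's construction of norms with many unit distances.

Let $m=\lfloor N/3\rfloor$, $h=N-2m$ and $r_i=3^{-i-2}$. In both $X$ and $Y$ take the two groups of points

$$x_i=(1-r_i^2,\,r_i,\,0)\quad(i\le h),\qquad x_k'=(r_k^2,\,0,\,-r_k)\quad(k\le2m).$$

Given $d_{ik}\in[1,1+\tau]$, take as unit ball the convex hull of the points $\pm(x_i-x_k')/d_{ik}$ and the eight points $(\pm\frac12,\pm1,0)$ and $(\pm\frac12,0,\pm1)$. Its second and third coordinates are bounded by one. Distances within a group are therefore $|r_i-r_j|$, which are less than one and untied.

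At $x_j-x_l'$, the functional $z_1+2r_iz_2+2r_kz_3$ takes the positive value

$$1+r_i^2+r_k^2-(r_i-r_j)^2-(r_k-r_l)^2,$$

and at the eight points it is at most $3/4$. As in Lemma 3.1, for small $\tau$ we get $\|x_i-x_k'\|=d_{ik}$ for all $i,k$.

Use $d_{ik}=1+\tau(i+w_{ik})/N$ for $X$, and the same expression with $w'_{ik}$ for $Y$. Put $\gamma=1/(2m+2)$. For $k\le m$, let $w_{ik}=w'_{ik}$ be a free variable in $(0,2m\gamma)$. For $l\le m$, fix $w_{i,m+l}=2l\gamma$ and $w'_{i,m+l}=(2l+1)\gamma$.

From every centre, the nearest and the farthest point are unique and are the same in $X$ and $Y$. Their tables have $S=0$. Every other table has $S\le n$, with equality exactly when its two balls contain the same points; they cannot be complementary, since both contain the nearest point. Hence $t=n(N-3)/(N-1)$ if and only if the two rankings, including their ties, agree from every centre.

The rankings always agree from centres in the second group. They agree from all centres in the first group exactly when every free variable avoids the intervals $[2l\gamma,(2l+1)\gamma]$, $1\le l<m$. This leaves $m$ disjoint open intervals for each of the $mh$ variables, and so defines a set with $m^{mh}$ components.

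Checking the range of the variables and forming the two distance matrices takes $O(N^2)$ operations. A tree that computes $t$ thus decides membership in this set with $O(N^2)$ further steps. Its depth is at least $c\,mh\log m-CN^2$, which proves the theorem. ∎
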